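\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Milestone Reward: Characterizing Pareto-optimal Rewards\\ and Their Memory for Any Number of Tiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who knows only how states are ranked into tiers would like a reward whose optimal policies are Pareto-optimal in every environment. Zhou, Sundara Raman, Sowerby and Littman gave a sufficient condition for three tiers. We give a necessary and sufficient condition for any number $k$ of tiers, covering all bounded rewards that depend on the history of tiers, and a sharp guarantee for near-optimal policies. We show that the $k$-tier guarantee previously stated in terms of first visits fails for every $k\ge4$, and we determine what it takes to obtain it. The reward needs exactly $2^{k-3}$ memory states, or exactly $k-2$ if skipping a tier counts as reaching it. Finally, we determine the memory needed for approximate Pareto-optimality. With $n=k-3$ subgoal tiers, guaranteeing a first-visit Pareto gap of at most $g$ at every discount factor takes $n-\frac g2\log_2\frac ng+O(g\log\log\frac ng)$ bits, with matching upper and lower bounds.
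\end{abstract}

\section{Introduction}

A reinforcement-learning agent does what its reward pays for, and the reward is usually written before the dynamics are known. Often the designer can only rank the states: obstacles at the bottom, goals at the top, and background and subgoal states in between. Such a ranking does not say how speed should be traded against risk. It does rule out some policies, namely those that could be improved in one respect, by some deadline, at no loss in any other. The remaining policies are Pareto-optimal.

\citet{zhou} asked for rewards that induce Pareto-optimal policies regardless of the dynamics. Their main theorem (Theorem~5.3 there) says that, with three tiers and discount factor $\gamma$, it suffices to have
\begin{equation}\label{eq:source}
r_{obs}<\tfrac1{1-\gamma}\,r_{background}<r_{goal}.
\end{equation}
For $k$ tiers they propose exponentially spaced values, called Tiered Reward, and state a guarantee on the time of the first visit to each tier (Theorem~5.5 there). The proof of that statement concerns a different quantity, the time spent in each tier. For first visits the statement is false. In a four-state environment, every Tiered Reward keeps the agent at a subgoal forever, two steps from the goal (Example~\ref{ex:stall}). This leaves open which rewards extend the three-tier theorem to $k$ tiers, and how complicated they must be.

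We answer both questions.
First, we characterize the rewards that are Pareto-optimal in every environment (Theorem~\ref{thm:char}). They pay, in effect, once for each milestone, at a price that falls with time. In particular, \eqref{eq:source} is necessary as well as sufficient. One such reward takes only the values $-1,0,\dots,k-2$ and has the best possible tolerance to optimization error (Proposition~\ref{prop:robust}).
Second, we find the exact number of memory states that a Pareto-optimal reward needs (Theorem~\ref{thm:exact}).
Third, we find how much memory can be saved by accepting a small violation of Pareto-optimality (Theorem~\ref{thm:tradeoff}). This is the main technical result. Ignoring $g$ of the $n$ subgoals saves $g$ bits. We show that about $\frac g2\log_2\frac ng$ bits can be saved for the same violation, and that the constant $\frac12$ is optimal.

\section{Related Work}

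\paragraph{Specifying behavior through rewards:}
Our starting point is \citet{zhou}, from whom we take Tier MDPs, the first-visit order and the notion of a Pareto-optimal reward. \citet{abel} and \citet{skalse} exhibit tasks that no Markov reward expresses. Reward machines \citep{icarte} add a finite memory, and they are our model of memory. \citet{rahmani} compute stochastically nondominated policies for partially ordered temporal goals in a given MDP, and \citet{weng} studies MDPs with ordinal rewards. The additive form in Theorem~\ref{thm:char} is a version of the aggregation theorem of \citet{harsanyi} with countably many criteria, which we prove directly. \citet{pitis} used Harsanyi's theorem to show that objectives with different discount factors call for non-Markovian rewards. Here there is one discount factor, and we ask how much memory is needed.

\paragraph{Rewarding subgoals:}
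Paying once per subgoal is a familiar device, and we do not claim it as new. \citet{zhai} analyze intermediate rewards for subgoals that cannot be revisited, and \citet{yin} use milestone rewards for vision-language-action policies. \citet{veviurko} optimize the maximum reward along a trajectory by tracking its running value. Our results say that paying once per milestone is forced by Pareto-optimality.

\paragraph{Remembering a set in small space:}
Our memory bounds are related to deterministic counting of distinct elements, for which \citet{ams} proved a linear space lower bound. They are also related to approximate membership, where maintaining a set online costs more than storing it \citep{lovett,kuszmaul}. Those bounds do not apply directly, because a reward machine answers no queries and can offset an error by payments at other times. Our upper bound uses a random monotone DNF, in the manner of \citet{talagrand}. Our lower bounds use the standard techniques of fooling sets, pumping and multi-round exposure.

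\section{Problem Setting}

Fix $k\ge3$ and a discount factor $\gamma\in(0,1)$.

\begin{definition}
$k$-Tier MDP: a finite MDP whose states are partitioned into tiers $S_1,\dots,S_k$. The obstacle states $S_1$ and the goal states $S_k$ are absorbing, and the start state lies in the background tier $S_2$.
\end{definition}

Some tiers may be unreachable. We write $N=\{3,\dots,k-1\}$ for the subgoal tiers and $n=k-3$ for their number. A \emph{trajectory} is the sequence $x=x_1x_2\cdots$ of tiers occupied at times $1,2,\dots$. We write $c^\omega$ for the infinite repetition of a word $c$. Policies may be randomized and history-dependent, although the policies in all our counterexamples are deterministic and stationary.

\begin{definition}
Environment-independent reward: a bounded real function $R$ of finite sequences of tiers. Its normalized return is
\[
U(x)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}R(x_1\cdots x_t).
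\]
\end{definition}

All rewards below are of this kind. The payment at time $0$ is omitted because no policy affects it. For a function $F$ of trajectories, $F(\pi)$ and $F(\mu)$ denote its expectations under a policy $\pi$ and a distribution $\mu$. A policy is \emph{$\varepsilon$-optimal} if $U(\pi)\ge\sup_{\pi'}U(\pi')-\varepsilon$, and \emph{optimal} if this holds with $\varepsilon=0$. Absorbing tiers keep paying at every step, so a one-time terminal payment $r$ corresponds to $(1-\gamma)r$ per step.

\begin{definition}
$m$-state reward: a reward computed by a machine with a set $Q$ of at most $m$ states, an initial state, a transition map $\delta:Q\times\{2,\dots,k-1\}\to Q$ and payments $r:Q\times\{1,\dots,k\}\to\mathbb R$. On reading tier $d$ in state $q$, the machine pays $r(q,d)$ and moves to $\delta(q,d)$, or stays at $q$ if $d\in\{1,k\}$.
\end{definition}

Freezing the machine after absorption loses nothing, since the later payments can be replaced by their discounted average. A one-state reward is a list of values $r_1,\dots,r_k$, and we call it \emph{memoryless}. Tiered Rewards are memoryless.

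\section{Policy Ordering with Pareto-optimality}

The \emph{milestones} are the tiers in $I=\{1,3,4,\dots,k\}$. Let $\tau_1=\min\{t:x_t=1\}$, with $\min\emptyset=\infty$. For $d\ge3$ we consider two meanings of reaching $d$:
\[
\text{first-visit order: }\ \tau_d=\min\{t:x_t=d\},\qquad
\text{progress order: }\ \tau_d=\min\{t:x_t\ge d\}.
\]
The first is the order in the $k$-tier statement of \citet{zhou}. The second does not penalize skipping a tier. For $k=3$, both are the order of their main theorem. Put $\sigma_1=-1$ and $\sigma_d=1$ for $d\ge3$, and define
\[
a_{d,t}(x)=\sigma_d\,\mathbf 1[\tau_d(x)\le t],\qquad d\in I,\ t\ge1.
\]
We write $\pi'\succeq\pi$ if $a_{d,t}(\pi')\ge a_{d,t}(\pi)$ for all $d$ and $t$. If one of these inequalities is also strict, $\pi'$ \emph{dominates} $\pi$. The same terms apply to distributions. A policy that no policy dominates is \emph{Pareto-optimal}.

To measure violations, let
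\[
\Phi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\sum_{d\in I}a_{d,t}=\sum_{d\in I}\sigma_d\gamma^{\tau_d-1},
\qquad
\operatorname{gap}(\pi)=\sup_{\pi'\succeq\pi}\Phi(\pi')-\Phi(\pi).
\]
This \emph{Pareto gap} is the discounted number of milestones that could be gained, or obstacles avoided, without giving anything up. It is zero exactly when $\pi$ is Pareto-optimal.

\section{Milestone Reward}

\begin{definition}
Pareto-optimal rewards: the \emph{gap} of a reward is the supremum of $\operatorname{gap}(\pi)$ over all $k$-Tier MDPs and all policies $\pi$ that are optimal for the reward. A reward is \emph{Pareto-optimal} if its gap is zero.
\end{definition}

The definition has to cover all optimal policies, since with favorable tie-breaking a constant reward would qualify.

\subsection{The 3 Tiers Case}

With three tiers, the known sufficient condition is exact.

\begin{theorem}[Memoryless rewards in 3-Tier MDPs]\label{thm:three}
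For $k=3$, a memoryless reward is Pareto-optimal if and only if $r_1<r_2<r_3$. With one-time terminal payments, this is condition \eqref{eq:source}.
\end{theorem}

The ``if'' direction is due to \citet{zhou}. We derive both directions from the general case in Appendix~\ref{app:char}. Three tiers are special because both milestones are absorbing, so the current tier reveals which milestones have been reached.

\subsection{Generalizing to $k$ Tiers}

For $k\ge4$, a Tiered Reward is defined by $r_k\le0$ and $r_i<r_{i+1}/(1-\gamma)$ for $i<k$. No such reward is Pareto-optimal in either order.

\begin{example}\label{ex:stall}
The start state leads to a state $s\in S_3$. At $s$ the agent can stay, or move to a state of $S_2$ that leads to a goal. Counted from the next step, staying forever earns the discounted sum $r_3/(1-\gamma)$. Leaving earns at most $r_2$, whether the goal pays once or forever. So the optimal policy stays forever. Leaving at once reaches the goal at time $3$ and delays no other milestone, so it dominates staying.
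\end{example}

The trouble is that the subgoal is paid for repeatedly. The following class excludes this.

\begin{definition}
Milestone Reward: a reward whose return on every trajectory has the form
\begin{equation}\label{eq:milestone}
U=c+\sum_{d\in I}\sum_{t\ge1}w_{d,t}\,a_{d,t},\qquad w_{d,t}>0,\quad\sum_{d,t}w_{d,t}<\infty.
\end{equation}
Equivalently, $U=c+\sum_d\sigma_df_d(\tau_d)$, where each $f_d$ decreases strictly to $f_d(\infty)=0$.
\end{definition}

\begin{theorem}[Pareto-optimal rewards in $k$-Tier MDPs]\label{thm:char}
For every $k\ge3$, every $\gamma\in(0,1)$ and either order, a reward is Pareto-optimal if and only if it is a Milestone Reward.
\end{theorem}

The proof is in Appendix~\ref{app:char}. The order sees only the marginal law of each $\tau_d$. If the return depends on anything else, some environment lets the agent profit from that dependence by accepting slightly worse marginals. Sufficiency does not use finiteness or absorption. It also holds for any start distribution, once tier $2$ and time $0$ are added to the criteria.

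The simplest Milestone Reward is the \emph{counting reward}
\[
R^\star(x_1\cdots x_t)=\sum_{d\in I}a_{d,t}(x)\in\{-1,0,\dots,k-2\},
\]
whose return is $\Phi$. Its values are evenly spaced and independent of $\gamma$, whereas a Tiered Reward has $|r_1|/|r_{k-1}|>(1-\gamma)^{-(k-2)}$. It also tolerates optimization error as well as any reward can. Let $\kappa=\max\Phi-\min\Phi\le k-1$.

\begin{proposition}[Near-optimal policies]\label{prop:robust}
Let $0\le\varepsilon\le1$. The return of $R^\star/\kappa$ lies in an interval of length $1$, and every $\varepsilon$-optimal policy for it has gap at most $\kappa\varepsilon$. For every reward whose return lies in an interval of length $1$, some $k$-Tier MDP has an $\varepsilon$-optimal policy with gap at least $\kappa\varepsilon$.
\end{proposition}

Memoryless rewards do control the time spent in good tiers, and for this the exponential spacing is unnecessary. Define the \emph{occupancy order} by using the criteria $O_{d,t}=\sum_{s=1}^t\mathbf 1[x_s\ge d]$, for $2\le d\le k$ and $t\ge1$, in place of the $a_{d,t}$.

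\begin{proposition}[Occupancy]\label{prop:occ}
A memoryless reward induces only undominated policies in the occupancy order, in every $k$-Tier MDP, if and only if $r_1<\dots<r_k$.
\end{proposition}

The $k$-tier proof of \citet{zhou} excludes improving the cumulative occupancy of every tier separately. Any such improvement is a domination in the occupancy order, so this elementary proposition draws a stronger conclusion from a weaker hypothesis. Both propositions are proved in Appendix~\ref{app:props}.

\section{Influence of More Tiers}

The counting reward remembers which milestones have been reached. Other Milestone Rewards have other weights and may spread their payments differently over time, but none uses less memory.

\begin{theorem}[Memory for exact Pareto-optimality]\label{thm:exact}
For every $\gamma\in(0,1)$, the least number of states of a Pareto-optimal reward is $2^{k-3}$ in the first-visit order and $k-2$ in the progress order. Moreover, for each $k\ge4$ and each order there is a single $k$-Tier MDP in which every reward with fewer states has a dominated optimal policy, at every $\gamma$.
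\end{theorem}

The proof is in Appendix~\ref{app:exact}. Thus memoryless rewards suffice only for $k=3$. For larger $k$, even a designer who knows the dynamics cannot always succeed by tuning $r_1,\dots,r_k$ and $\gamma$.

We next allow a positive gap. For an integer $g\ge0$, let $M(g)$ be the least $m$ such that, for every $\gamma\in(0,1)$, some $m$-state reward has gap at most $g$. The reward may depend on $\gamma$.

\begin{theorem}[Memory for approximate Pareto-optimality]\label{thm:tradeoff}
\leavevmode
\begin{enumerate}
\item[(a)] In the progress order, $M(g)=\lceil (k-2)/(g+1)\rceil$.
\item[(b)] In the first-visit order, for $1\le g\le n/4$,
\[
\Big|\log_2M(g)-\Big(n-\frac g2\log_2\frac ng\Big)\Big|\le C\,g\log_2\log_2\frac ng,
\]
where $C$ is an absolute constant.
\end{enumerate}
The upper bounds are attained by rewards that do not depend on $\gamma$.
\end{theorem}

For fixed $g$, part (b) says that $M(g)$ is $2^n/n^{g/2}$ up to a polylogarithmic factor in $n$. The proof is in Appendix~\ref{app:tradeoff}, and we describe the idea here.

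For the upper bound, the machine stores the visited set exactly until that set is within $g$ elements of a sparse family that is closed under taking supersets. It then credits the missing elements and stays inside the family forever, so errors do not accumulate.

For the lower bound, counting Hamming balls would allow a saving of a factor about $n$ per error. However, the machine must keep working after it errs. We reveal a random set of subgoals in several rounds, each adding roughly a $\sqrt{g/n}$ fraction of them, and find a round with few new errors. A subgoal that was wrongly credited before that round had a chance of roughly $\sqrt{g/n}$ of being visited during it anyway. Each old error therefore saves only a factor of roughly $\sqrt{n/g}$.

The constant $\frac12$ in the lower bound is obtained as $\gamma\to1$. At any single discount factor $\gamma\ge1-1/n$, Appendix~\ref{app:exact} gives the weaker lower bound of $n-O(g\log\frac ng)$ bits.

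\section{Conclusion}

The rewards that are Pareto-optimal in every $k$-Tier MDP are exactly the Milestone Rewards. With three tiers the memoryless ones are the Tiered Rewards. With more tiers they need memory, and we have found how much, for both exact and approximate Pareto-optimality. We make no claim about learning speed. It remains open to find the true error term in Theorem~\ref{thm:tradeoff}(b), and the sharp trade-off at a fixed discount factor.

\begin{thebibliography}{99}
\bibitem[Abel et~al.(2021)]{abel} D.~Abel, W.~Dabney, A.~Harutyunyan, M.~K. Ho, M.~L. Littman, D.~Precup and S.~Singh. On the expressivity of Markov reward. \emph{NeurIPS}, 2021.
\bibitem[Alon et~al.(1999)]{ams} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58, 1999.
\bibitem[Harsanyi(1955)]{harsanyi} J.~C. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{J. Political Economy}, 63, 1955.
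\bibitem[Kuszmaul and Walzer(2024)]{kuszmaul} W.~Kuszmaul and S.~Walzer. Space lower bounds for dynamic filters and value-dynamic retrieval. \emph{STOC}, 2024.
\bibitem[Lovett and Porat(2010)]{lovett} S.~Lovett and E.~Porat. A lower bound for dynamic approximate membership data structures. \emph{FOCS}, 2010.
\bibitem[Pitis(2023)]{pitis} S.~Pitis. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. \emph{NeurIPS}, 2023.
\bibitem[Rahmani et~al.(2024)]{rahmani} H.~Rahmani, A.~N. Kulkarni and J.~Fu. Preference-based planning in stochastic environments: From partially-ordered temporal goals to most preferred policies. arXiv:2403.18212, 2024.
\bibitem[Skalse and Abate(2023)]{skalse} J.~Skalse and A.~Abate. On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. \emph{UAI}, 2023.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16, 1996.
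\bibitem[Toro Icarte et~al.(2018)]{icarte} R.~Toro Icarte, T.~Q. Klassen, R.~Valenzano and S.~A. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. \emph{ICML}, 2018.
\bibitem[Veviurko et~al.(2024)]{veviurko} G.~Veviurko, W.~B\"ohmer and M.~de~Weerdt. To the max: Reinventing reward in reinforcement learning. arXiv:2402.01361, 2024.
\bibitem[Weng(2011)]{weng} P.~Weng. Markov decision processes with ordinal rewards: Reference point-based preferences. \emph{ICAPS}, 2011.
\bibitem[Yin et~al.(2026)]{yin} Z.~Yin, S.~Woo, K.~Zhou, S.~Kim, A.~Feng, H.~Ding and J.~Huan. Waymark: Milestone rewards for long-horizon vision-language-action policies. arXiv:2609.36352, 2026.
\bibitem[Zhai et~al.(2022)]{zhai} Y.~Zhai, C.~Baek, Z.~Zhou, J.~Jiao and Y.~Ma. Computational benefits of intermediate rewards for goal-reaching policy learning. \emph{JAIR}, 73, 2022.
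\bibitem[Zhou et~al.(2022)]{zhou} Z.~Zhou, S.~Sundara Raman, H.~Sowerby and M.~L. Littman. Tiered Reward: Designing rewards for specification and fast learning of desired behavior. arXiv:2212.03733, 2022.
\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:three} and~\ref{thm:char}}\label{app:char}

A \emph{lottery} is a finitely supported distribution on eventually periodic trajectories, and $[x]$ is the point mass at $x$. For lotteries $\mu$ and $\nu$, the \emph{fork} of $\mu$ and $\nu$ is the following $k$-Tier MDP. Each trajectory in either support is realized by its own deterministic path ending in a cycle. The start state has two actions, which enter these paths with probabilities $\mu$ and $\nu$ respectively. Every policy in the fork induces a mixture of $\mu$ and $\nu$, which gives the next lemma.

\begin{lemma}\label{lem:fork}
If $\mu\succeq\nu$ are lotteries and $U(\nu)\ge U(\mu)$, the reward has gap at least $\Phi(\mu)-\Phi(\nu)$.
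\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose \eqref{eq:milestone} holds and $\pi'$ dominates $\pi$. Then
\[
U(\pi')-U(\pi)=\sum_{d,t}w_{d,t}\big(a_{d,t}(\pi')-a_{d,t}(\pi)\big)>0,
\]
so $\pi$ is not optimal.

Conversely, suppose the reward is Pareto-optimal. By Lemma~\ref{lem:fork}, $U(\mu)>U(\nu)$ whenever a lottery $\mu$ dominates a lottery $\nu$. If $\mu$ and $\nu$ agree on every $a_{d,t}$, then $(1-\eta)\mu+\eta[k^\omega]$ dominates $(1-\eta)\nu+\eta[2^\omega]$ for all $\eta\in(0,1)$. Letting $\eta\to0$, and then exchanging $\mu$ and $\nu$, gives $U(\mu)=U(\nu)$.

Let $\xi$ be a finite signed combination of eventually periodic trajectories with total mass zero. It is a nonnegative multiple of a difference of lotteries, so:
\begin{enumerate}
\item[(i)] if all $a_{d,t}(\xi)=0$, then $U(\xi)=0$;
\item[(ii)] if all $a_{d,t}(\xi)\ge0$ and one is positive, then $U(\xi)>0$.
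\end{enumerate}

Let $e_{d,t}$ be the trajectory that is in tier $2$ before time $t$ and in tier $d$ from time $t$ on. For $d\in I$, put $b_{d,t}=e_{d-1,t}$ if the order is the progress order and $d\ge3$, and put $b_{d,t}=2^\omega$ otherwise. The trajectories $e_{d,t}$ and $b_{d,t}$ have the same milestone times, except that $\tau_d$ is $t$ in the first and $\infty$ in the second. Hence $\xi_{d,t}=\sigma_d([e_{d,t}]-[b_{d,t}])$ satisfies
\[
a_{d',s}(\xi_{d,t})=\mathbf 1[d'=d,\ s\ge t].
\]
Define $f_d(t)=U(\xi_{d,t})$ and $w_{d,t}=f_d(t)-f_d(t+1)$. Applying (ii) to $\xi_{d,t}-\xi_{d,t+1}$ gives $w_{d,t}>0$. The trajectories $e_{d,t}$ and $b_{d,t}$ agree before time $t$, so $|f_d(t)|\le2\gamma^{t-1}\sup|R|\to0$. Thus $f_d(t)=\sum_{s\ge t}w_{d,s}$, and the weights are summable.

For an eventually periodic $x$, apply (i) to
\[
[x]-[2^\omega]-\sum_{d:\,\tau_d(x)<\infty}\sigma_d\,\xi_{d,\tau_d(x)}.
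\]
This yields $U(x)=U(2^\omega)+\sum_{d,t}w_{d,t}a_{d,t}(x)$. For a general $x$, apply this identity to $x_1\cdots x_T(x_T)^\omega$ and let $T\to\infty$. The left side converges to $U(x)$ because $R$ is bounded. The right side converges to its value at $x$ because the weights are summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $k=3$ we have $r_{x_t}=r_2+(r_2-r_1)a_{1,t}(x)+(r_3-r_2)a_{3,t}(x)$. So $U$ has an expansion as in \eqref{eq:milestone}, with possibly signed weights
\[
w_{1,t}=(1-\gamma)\gamma^{t-1}(r_2-r_1),\qquad w_{3,t}=(1-\gamma)\gamma^{t-1}(r_3-r_2).
\]
The weights in any such expansion are unique, because $w_{d,t}=U(\xi_{d,t}-\xi_{d,t+1})$. By Theorem~\ref{thm:char}, the reward is Pareto-optimal exactly when $r_1<r_2<r_3$. Substituting $r_1=(1-\gamma)r_{obs}$, $r_2=r_{background}$ and $r_3=(1-\gamma)r_{goal}$ gives \eqref{eq:source}.
\end{proof}

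\section{Proofs of Propositions~\ref{prop:robust} and~\ref{prop:occ}}\label{app:props}

\begin{lemma}\label{lem:approx}
If $R-R^\star$ takes values in an interval of length $g$, then every $\varepsilon$-optimal policy for $R$ has gap at most $g+\varepsilon$.
\end{lemma}
\begin{proof}
The difference $U-\Phi$ takes values in the same closed interval. So for $\varepsilon$-optimal $\pi$ and any $\pi'$, we have $\Phi(\pi')-\Phi(\pi)\le U(\pi')-U(\pi)+g\le\varepsilon+g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
An $\varepsilon$-optimal policy for $R^\star/\kappa$ is $\kappa\varepsilon$-optimal for $R^\star$, so Lemma~\ref{lem:approx} gives the first claim. For the second, $\Phi$ is maximized by $x^+=k^\omega$ in the progress order and by $x^+=3\,4\cdots(k-1)\,k^\omega$ in the first-visit order. The trajectory $1^\omega$ minimizes every $a_{d,t}$. Consider the fork of $\mu=[x^+]$ and $\nu=(1-\varepsilon)[x^+]+\varepsilon[1^\omega]$. Choosing $\nu$ is $\varepsilon$-optimal, while $\mu\succeq\nu$ and $\Phi(\mu)-\Phi(\nu)=\kappa\varepsilon$.
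\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:occ}]
Write $r_{x_s}=r_1+\sum_{d\ge2}(r_d-r_{d-1})\mathbf 1[x_s\ge d]$. Exchanging sums gives
\[
U=r_1+(1-\gamma)^2\sum_{d=2}^k(r_d-r_{d-1})\sum_{t\ge1}\gamma^{t-1}O_{d,t}.
\]
If the $r_d$ increase strictly, a dominating policy therefore has a strictly larger return. This uses no assumption on absorption or on the start tier. If $r_d\le r_{d-1}$ for some $d$, then in the fork of $[d^\omega]$ and $[(d-1)^\omega]$ the second action is optimal and dominated.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
To compute $R^\star$ in the first-visit order, store the visited subset of $N$, which takes $2^{k-3}$ states. In the progress order, store the highest tier in $\{2,\dots,k-1\}$ seen so far, which takes $k-2$ states. The current tier reveals whether an obstacle or a goal has been reached.

For the lower bound, let $k\ge4$. We choose a set $\mathcal W$ of words of equal length over $\{2,\dots,k-1\}$, no two of which reach the same set of milestones. In the progress order, take the $k-2$ one-letter words. In the first-visit order, take for each $A\subseteq N$ the word $u_A$ obtained from $3\,4\cdots(k-1)$ by replacing each letter outside $A$ with $2$. For distinct $u,v\in\mathcal W$, put
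\[
\mu_{u,v}=\tfrac12[uv2^\omega]+\tfrac12[vu2^\omega],\qquad
\nu_{u,v}=\tfrac12[uu2^\omega]+\tfrac12[vv2^\omega].
\]
If a milestone $d$ is reached by both words or by neither, $\tau_d$ has the same law under the two lotteries. If $d$ is reached by exactly one, the law of $\tau_d$ under $\mu_{u,v}$ arises from its law under $\nu_{u,v}$ by moving mass $\frac12$ from $\infty$ to a finite time. Some $d\ge3$ is of this kind, so $\mu_{u,v}$ dominates $\nu_{u,v}$.

Suppose a machine is in the same state after $u$ as after $v$. The return of each of the four trajectories is then a term depending only on the first block plus a term depending only on the second. Each block is uniform on $\{u,v\}$ under both lotteries, so they have the same expected return.

Now build one MDP whose start state moves to a uniformly random state $s_{u,v}\in S_2$, one for each pair of distinct words. Let $s_{u,v}$ be the root of a fork of $\mu_{u,v}$ and $\nu_{u,v}$. A machine with fewer than $|\mathcal W|$ states is in the same state after $2u$ as after $2v$, for some $u\ne v$. Both actions at $s_{u,v}$ are then optimal. An optimal policy that chooses $\nu_{u,v}$ there is dominated by the policy that changes only this choice.
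\end{proof}

In the first-visit order, the same lotteries and Lemma~\ref{lem:fork} show that the gap is at least $\frac12\gamma^{2n}|A\triangle B|$ whenever $u_A$ and $u_B$ lead to the same state. If $n\ge2$ and $\gamma\ge1-1/n$, then $\gamma^{2n}\ge1/16$. A reward with gap at most $g$ then has at least $2^n/\sum_{i\le32g}\binom ni$ states, which is the bound quoted after Theorem~\ref{thm:tradeoff}.

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

In this appendix, finite words are over $\{2\}\cup N$. A \emph{cycle} at a machine state $q$ is a nonempty word that leads from $q$ back to $q$.

\subsection{The progress order}

Split $\{2,\dots,k-1\}$ into $\lceil(k-2)/(g+1)\rceil$ intervals of at most $g+1$ tiers each. Store the least element $q$ of the interval containing the highest tier in $\{2,\dots,k-1\}$ seen so far. On reading $d$, pay $\max(q,d)-2-\mathbf 1[d=1]$. This is below $R^\star$ by an amount in $[0,g]$, so the gap is at most $g$ by Lemma~\ref{lem:approx}.

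Conversely, suppose a machine has $m$ states with $m(g+1)<k-2$. Let $q_2$ be its initial state, and for $3\le d\le k-1$ let $q_d$ be its state after $3\,4\cdots d$. Some state occurs at least $g+2$ times in this list, so $q_i=q_j$ for some $i,j$ with $\ell=j-i\ge g+1$. Put $u=3\cdots i$, which is empty if $i=2$, and $c=(i+1)\cdots j$. Since $c$ is a cycle at $q_i$, summing a geometric series gives
\[
U(uc2^\omega)=(1-\gamma^\ell)\,U(uc^\omega)+\gamma^\ell\,U(u2^\omega).
\]
So $\mu=[uc2^\omega]$ and $\nu=(1-\gamma^\ell)[uc^\omega]+\gamma^\ell[u2^\omega]$ have equal returns. The trajectories $uc2^\omega$ and $uc^\omega$ have the same milestone times. The trajectory $u2^\omega$ differs from them only in missing the milestones $i+1,\dots,j$. Hence $\mu\succeq\nu$, and by Lemma~\ref{lem:fork} the gap is at least
\[
\gamma^\ell\sum_{d=i+1}^j\gamma^{d-3}\ge(g+1)\gamma^{2k}.
\]
This exceeds $g$ when $\gamma$ is close to $1$, which proves (a). \qed

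\subsection{The first-visit order: upper bound}

Put $\rho=n/g\ge4$. For both bounds in (b) we may assume $\rho\ge\rho_0$, a large absolute constant. Otherwise the claim follows from $0\le\log_2M(g)\le n\le\rho_0g$ by enlarging $C$.

Let $\beta=\sqrt{(\ln\rho)/\rho}$, $h=\lfloor g/\beta\rfloor$ and $s=\lceil(\frac12-\beta)n\rceil$. Then $\beta^2n=g\ln\rho$, and for large $\rho_0$,
\[
\beta\le\tfrac18,\qquad g\le \frac{g}{2\beta}\le h\le\beta n,\qquad s\le\frac n2.
\]
Let $B$ be a uniformly random $h$-element subset of $N$, drawn one element at a time. Fix $A\subseteq N$ with $|A|=s$. Given the earlier draws, each draw lies in $A$ with probability at least $(s-h)/n\ge\frac12-2\beta$, and the same holds for $N\setminus A$. Summing over the patterns with exactly $g$ draws outside $A$ gives
\[
\Pr\big[|B\setminus A|\le g\big]\ge\binom hg2^{-h}(1-4\beta)^h\ge2^{-h}(2e^8\beta)^{-g}=:\zeta.
\]
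Here we used $\binom hg\ge(h/g)^g$ and $1-4\beta\ge e^{-8\beta}$. By monotonicity the bound holds whenever $|A|\ge s$.

Take independent copies $B_1,\dots,B_H$ of $B$, where $H=\lceil g\ln\rho/\zeta\rceil\le2g\ln\rho/\zeta$. Call $A\subseteq N$ \emph{covering} if it contains some $B_i$, and \emph{far} if $|B_i\setminus A|>g$ for all $i$. The number of covering sets is at most
\[
H2^{n-h}\le2^{n+1}g(\ln\rho)(2e^8\beta)^g.
\]
A set of size at least $s$ is far with probability at most $e^{-\zeta H}\le\rho^{-g}$. By Hoeffding's inequality, at most $2^ne^{-2\beta^2n}=2^n\rho^{-2g}$ sets have size less than $s$. So we can fix the $B_i$ such that at most $2^{n+1}\rho^{-g}$ sets are far.

The states of the machine are the sets that are far or covering. Their number is at most $2^n\rho^{-g/2}(\ln\rho)^{O(g)}$. Define $\overline A=A$ if $A$ is far or covering. Otherwise define $\overline A=A\cup B_i$, for the first $i$ with $|B_i\setminus A|\le g$. The machine starts at $\overline\emptyset$ and acts as follows in state $A$.
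\begin{itemize}
\item On reading $d\in\{2\}\cup N$, it moves to $\overline{A\cup(\{d\}\cap N)}$ and pays the size of this set.
\item On reading $k$ it pays $|A|+1$, and on reading $1$ it pays $|A|-1$.
\end{itemize}
Supersets of covering sets are covering, so along any trajectory the map $A\mapsto\overline A$ adds elements at most once. The state therefore always consists of the visited subgoals and at most $g$ others. Hence $0\le R-R^\star\le g$, and by Lemma~\ref{lem:approx} the gap is at most $g$ for every $\gamma$. \qed

\subsection{The first-visit order: lower bound}

We first find an obstruction that depends only on the transition map and the initial state, which we call the \emph{skeleton} of the machine. A \emph{witness} for a set $Z\subseteq N$ consists of words $u_j,c_j,c'_j$ for $0\le j\le J$ with the following properties, where $q_j$ is the state after $u_0\cdots u_j$.
\begin{enumerate}
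\item[(W1)] The words $c_j$ and $c'_j$ are cycles at $q_j$ of the same length $\ell_j$.
\item[(W2)] Every letter of $Z$ occurs in some $c_j$, and none occurs in any $u_j$ or $c'_j$.
\item[(W3)] Every letter of $c_j$ or $c'_j$ outside $Z\cup\{2\}$ occurs in $u_0\cdots u_j$.
\end{enumerate}

\begin{lemma}\label{lem:witness}
Suppose a skeleton has a witness for $Z$. Then there is a function $G$, with $G(\gamma)\to|Z|$ as $\gamma\to1$, such that every reward with this skeleton has gap at least $G(\gamma)$ at discount factor $\gamma$.
\end{lemma}

\begin{proof}
Let $v_j=u_0c_0\cdots u_{j-1}c_{j-1}u_j$, and put
\[
x=u_0c_0\cdots u_Jc_J2^\omega,\quad x'=u_0c'_0\cdots u_Jc'_J2^\omega,\quad
y_j=v_j(c_j)^\omega,\quad y'_j=v_j(c'_j)^\omega.
\]
With $\theta_j=1-\gamma^{\ell_j}$ and $\Theta=1+\sum_j\theta_j$, define the lotteries
\[
\mu=\frac1\Theta\Big([x]+\sum_j\theta_j[y'_j]\Big),\qquad
\nu=\frac1\Theta\Big([x']+\sum_j\theta_j[y_j]\Big).
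\]
Let $D_j$ be the contribution to the return of reading $c_j$ from $q_j$, starting at time $|v_j|+1$, minus the corresponding contribution of $c'_j$. By (W1), $U(x)-U(x')=\sum_jD_j$ and $U(y_j)-U(y'_j)=D_j/\theta_j$. Thus $U(\mu)=U(\nu)$, whatever the payments are.

For a milestone $d\notin Z$, (W3) gives $\tau_d(x)=\tau_d(x')$ and $\tau_d(y_j)=\tau_d(y'_j)$ for all $j$. So $\tau_d$ has the same law under $\mu$ and $\nu$.

For $d\in Z$, let $i=i(d)$ be the first index such that $d$ occurs in $c_i$. By (W2), $\tau_d(x')=\tau_d(y'_i)=\infty$ and $\tau_d(y_i)=\tau_d(x)$. Also $\tau_d(y_j)=\tau_d(y'_j)$ for $j\ne i$, since both are infinite if $j<i$, and $d$ occurs in $v_j$ if $j>i$. Therefore
\[
a_{d,t}(\mu)-a_{d,t}(\nu)=\frac{1-\theta_i}{\Theta}\,\mathbf 1[\tau_d(x)\le t]\ge0.
\]
By Lemma~\ref{lem:fork}, the gap is at least $G(\gamma)=\Theta^{-1}\sum_{d\in Z}\gamma^{\ell_{i(d)}+\tau_d(x)-1}$, which tends to $|Z|$.
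\end{proof}

Let $m=M(g)$. There are finitely many skeletons with at most $m$ states, so one of them carries rewards of gap at most $g$ along a sequence $\gamma\to1$. Fix this skeleton. By Lemma~\ref{lem:witness}, every set that has a witness has size at most $g$. For a state $q$, let $L(q)\subseteq N$ be the set of subgoal letters that occur in some cycle at $q$.

\paragraph{A random witness.}
Let $\alpha=\rho^{-1/2}$ and $J=\lceil\ln\rho\rceil$, so that $\alpha J\le\frac18$ for large $\rho_0$. Put $p_j=\frac12+j\alpha/J$ for $0\le j\le J$. Give the letters of $N$ independent uniform labels in $[0,1]$, and let $P_j$ be the set of letters with label at most $p_j$. Let $\mathcal F_j$ be the $\sigma$-field generated by $P_0,\dots,P_j$.

Set $Z_{-1}=\emptyset$ and carry out the following steps for $j=0,\dots,J$, making all choices by a fixed rule.
\begin{enumerate}
\item Put $A_j=P_j\setminus Z_{j-1}$.
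\item Let $u_j$ list the letters of $A_j$ and then continue over $A_j\cup\{2\}$ until the machine is in a bottom strongly connected component of the transition graph restricted to these letters. Call the resulting state $q_j$.
\item Put $Z_j=Z_{j-1}\cup(L(q_j)\setminus P_j)$.
\end{enumerate}
These objects are $\mathcal F_j$-measurable.

From $q_j$, we can read any letter of $A_j\cup\{2\}$ and return to $q_j$ using only such letters. So there is a cycle $c'_j$ at $q_j$ whose set of letters is exactly $A_j\cup\{2\}$. In particular,
\begin{equation}\label{eq:AL}
A_j\subseteq L(q_j).
\end{equation}
Concatenating cycles gives a cycle $c_j$ at $q_j$ whose set of letters is $L(q_j)\cup\{2\}$. Replacing $c_j$ and $c'_j$ by suitable powers gives (W1).

A letter that enters $Z_J$ in round $j$ occurs in $c_j$. It lies outside $P_j$, hence outside $A_i$ for $i\le j$, and it is removed from $A_i$ for $i>j$. This gives (W2) for $Z=Z_J$. Finally, $L(q_j)\setminus Z_j\subseteq A_j$, which gives (W3). So for every outcome of the labels,
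\begin{equation}\label{eq:Z}
|Z_J|\le g.
\end{equation}

\paragraph{A round with few new errors.}
A letter that enters $Z_J$ in round $j$ lies outside $P_j$. Given $\mathcal F_j$, it lies in $P_J$ with probability $(p_J-p_j)/(1-p_j)\le2\alpha$. By \eqref{eq:Z}, $\mathbb E|P_J\cap Z_J|\le2\alpha g$. Markov's inequality then gives $|P_J\cap Z_J|\le g/J$ with probability at least $1-2\alpha J\ge\frac34$. Chebyshev's inequality gives $|P_J|\le n/2+\alpha n+\sqrt n$ with probability at least $\frac34$. Both events hold with probability at least $\frac12$.

Suppose they do. By \eqref{eq:Z}, some $j\in\{1,\dots,J\}$ has $|Z_j\setminus Z_{j-1}|\le g/J$. Put $X=L(q_j)\cap Z_{j-1}$ and $W=P_j\cup X$. The definition of $Z_j$ and \eqref{eq:AL} give
\[
L(q_j)\setminus W\subseteq Z_j\setminus Z_{j-1},\qquad
W\setminus L(q_j)\subseteq P_j\setminus A_j\subseteq P_J\cap Z_J.
\]
Also $|W|\le|P_J|+g\le n/2+3\alpha n$, because $\alpha n=\sqrt{gn}\ge\max(\sqrt n,g)$. Thus $W$ belongs to the deterministic family
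\[
\mathcal B=\big\{W\subseteq N:\ |W|\le n/2+3\alpha n\ \text{ and }\ |W\triangle L(q)|\le2g/J\text{ for some }q\in Q\big\}.
\]
We have shown that
\begin{equation}\label{eq:union}
\frac12\le\sum_{j=1}^J\Pr\big[P_j\cup X\in\mathcal B\text{ for some }X\subseteq Z_{j-1}\big].
\end{equation}

\paragraph{Absorbing the old errors.}
Condition on $\mathcal F_{j-1}$, and fix $X\subseteq Z_{j-1}$. Each letter outside $P_{j-1}$ joins $P_j$ independently, with probability $(\alpha/J)/(1-p_{j-1})\ge2\alpha/J$. So the event $X\subseteq P_j$ has probability at least $(2\alpha/J)^g$. Conditioning on this event turns the law of $P_j$ into the law of $P_j\cup X$. Hence
\[
\Pr[P_j\cup X\in\mathcal B\mid\mathcal F_{j-1}]\le\Big(\frac J{2\alpha}\Big)^g\Pr[P_j\in\mathcal B\mid\mathcal F_{j-1}].
\]
Sum over the at most $2^g$ choices of $X$ and take expectations. With \eqref{eq:union}, this gives
\begin{equation}\label{eq:key}
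\frac12\le(J\sqrt\rho)^g\sum_{j=1}^J\Pr[P_j\in\mathcal B].
\end{equation}

\paragraph{Counting.}
For real $0<z\le n$ we have $\sum_{i\le z}\binom ni\le(en/z)^z$. Taking $z=2g/J$, and using $\rho\le e^J$ and $eJ/2\le e^J$, we get
\[
|\mathcal B|\le m\,(e\rho J/2)^{2g/J}\le m\,e^{4g}.
\]
For $W\in\mathcal B$ and $\eta=p_j-\frac12\in[0,\alpha]$,
\[
\Pr[P_j=W]=2^{-n}(1+2\eta)^{|W|}(1-2\eta)^{n-|W|}
\le2^{-n}e^{2\eta(2|W|-n)}\le2^{-n}e^{12\alpha^2n}=2^{-n}e^{12g}.
\]
Substituting both estimates into \eqref{eq:key} yields
\[
m\ \ge\ \frac{2^n\rho^{-g/2}}{2\,e^{16g}J^{g+1}}.
\]
Since $J=\lceil\ln\rho\rceil$, we obtain $\log_2M(g)\ge n-\frac g2\log_2\rho-O(g\log_2\log_2\rho)$. Together with the upper bound, this proves (b). \qed

\end{document}
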